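# Finite-Sample Validity of the Bayesian Bootstrap for Martingale Difference Arrays with Independent Urn Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Bayesian bootstrap, with one worst-case term appended, is valid at every sample size and every level for a class of dependent martingale difference arrays. The rows must be independent and of fixed lengths. Within a row, the positive terms and the negative terms must follow two prescribed lists, which are interleaved at random. The theorem contains Gaffke's recently proved inequality for independent variables. It gives confidence limits with guaranteed coverage for linear functionals of independent birth processes. It also proves that the melded intervals for the difference, ratio and odds ratio of binomial proportions have at least their nominal coverage, and extends them to any number of independent samples. For the Kaplan–Meier estimator under progressive Type I censoring, we show that, on the event that some item is still on test, each beta product limit errs with probability at most the nominal level divided by the survival probability.

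*2020 Mathematics Subject Classification.* Primary 62G09; Secondary 60G42, 62N05.

*Key words and phrases.* Bayesian bootstrap, martingale difference array, exact confidence limit, melded interval, Kaplan–Meier estimator.

## 1. Introduction and Motivation

A statistician bootstraps a martingale in order to obtain confidence statements without knowing its law. The usual justification is asymptotic. Præstgaard, J. and Wellner, J. A. [13] treat exchangeable weights for independent observations, Pauly, M. [12] treats martingale difference arrays, and Bouzebda, S. and Limnios, N. [2] study function-indexed arrays. Many weights give the same limit. Following Barbe, P. and Bertail, P. [1], Section 3.2 of [2] lists finite-sample accuracy among the criteria for choosing between them. We take up the strongest form of that criterion: can some weights give dependent data at least the nominal coverage, at every sample size?

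Concentration inequalities, such as those of Maillard, G. and Saumard, A. [11], are one source of nonasymptotic statements about the weighted bootstrap. A statement with no loss at all was conjectured by Gaffke, N. [8] for the mean of nonnegative observations. It concerns the Bayesian bootstrap of Rubin, D. B. [14] with one extra observation at zero. Vlassis, N. and Thomas, P. S. [16] recently proved it for independent observations.

Two established procedures are Bayesian bootstraps of sums whose terms are dependent.

* The *melded intervals* of Fay, M. P., Proschan, M. A., and Brittain, E. [7] compare two samples. To our knowledge, their coverage for binomial differences, ratios and odds ratios has been supported numerically but not proved.
* The *beta product limits* of Fay, M. P., Brittain, E. H., and Proschan, M. A. [6] bound a survival probability. They are close to the censored-data bootstrap of Lo, A. Y. [10]. Their coverage is proved in [6] when items are withdrawn at failure times (progressive Type II censoring), and is supported there by simulation for general independent censoring.

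Our main theorem shows that, for independent urn rows, two bootstrap probabilities enclose an exactly uniform variable. From it we deduce the coverage of the binomial melded intervals, for any number of independent samples. We also obtain an explicit lower limit for the reliability of a series system tested component by component, a problem going back to Buehler, R. J. [3]. For the beta product limits we obtain a partial result. It covers fixed numbers of withdrawals at fixed times, holds on the event that the sample is not exhausted, and loses a factor equal to the reciprocal of the survival probability.

The idea of reducing a product law to laws carried by chains comes from [16], where two-point variables are inserted one at a time and the product law is dominated. We prove an identity which merges two whole chains and represents their product exactly as a mixture. This allows dependence within rows and treats both tails at once.

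Section 2 describes the models. Section 3 gives the results, followed by examples and comments. Section 4 says what remains open, and Section 5 contains the proofs.

## 2. Some Preliminaries and Notation

The letter $W$, with or without indices, denotes independent standard exponential variables, independent of the data. We write $\mathbb P_W$ for probability given the data. Divided by their sum, such variables are the Dirichlet weights of [14]; the division does not affect the sign of a weighted sum. Throughout, $0<\alpha<1$. The laws $\mathrm{Beta}(0,b)$ and $\mathrm{Beta}(a,0)$ are the point masses at $0$ and $1$. The $\alpha$-quantile of $Z$ is $\inf\{u:\mathbb P_W(Z\le u)\ge\alpha\}$.

We recall the closest earlier result. Our proofs do not use it.

**Theorem 2.1** ([16]). *Let $X_1,\dots,X_n$ be independent and nonnegative, with means at most one. Then*
$$\mathbb P\Big\{\mathbb P_W\Big(\sum_{j\le n}W_j(X_j-1)-W\le0\Big)\le\alpha\Big\}\le\alpha .$$

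**Definition 2.2.** Let $(a_k)_{k\ge1}$ and $(b_k)_{k\ge1}$ be positive numbers. An *urn row* with these lists is a martingale difference sequence $V_1,\dots,V_n$ without zero terms, whose successive positive terms are $a_1,a_2,\dots$ and whose successive negative terms are $-b_1,-b_2,\dots$.

After $k$ positive and $l$ negative terms, the martingale property forces the next term to equal $a_{k+1}$ with probability $b_{l+1}/(a_{k+1}+b_{l+1})$. The signs are therefore the draws from a two-colour urn with an arbitrary reinforcement or depletion rule for each colour.

A *birth process* has independent exponential holding times with means $w_1,w_2,\dots\in(0,\infty]$, where $\sum_iw_i=\infty$. Let $N$ be its number of births by an unknown time $\tau>0$. The Nelson–Aalen estimator of $\tau$ is $\sum_{i\le N}w_i$, and its Bayesian bootstrap is
$$\widehat\tau=\sum_{i\le N}w_iW_i .\tag{2.1}$$
A Poisson count corresponds to $w_i=1$. A $\mathrm{Binomial}(n,p)$ count corresponds to $\tau=-\log(1-p)$, with $w_i=1/(n-i+1)$ for $i\le n$ and $w_i=\infty$ afterwards. In that case $\widehat\tau$ is distributed as an exponential order statistic, so that
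$$1-e^{-\widehat\tau}\sim\mathrm{Beta}(N,n-N+1).\tag{2.2}$$

In *progressive Type I censoring* (Cohen, A. C. [4]), $n$ items have i.i.d. positive lifetimes with a continuous survival function $\bar F$. Fix times $0=t_0<t_1<\dots<t_m=t$ and integers $R_1,\dots,R_{m-1}\ge0$. At time $t_j$, for $1\le j<m$, we withdraw $R_j$ survivors at random, or all of them if fewer remain.

Let $Y_i$ be the number at risk just before the $i$th observed failure in $(0,t]$, and let $Y$ be the number still on test at $t$. Put
$$B^U=\prod_ie^{-W_i/Y_i},\qquad B^L=B^Ue^{-W/Y},$$
with $B^L=0$ if $Y=0$. The limits of [6] for $\bar F(t)$ are the $\alpha$-quantile of $B^L$ and the $(1-\alpha)$-quantile of $B^U$.

## 3. Main Results

For an array $\{V_{rj}:r\le m,\ j\le n_r\}$ define
$$K(x)=\mathbb P_W\Big(\sum_{r\le m}\sum_{j\le n_r}W_{rj}V_{rj}+xW\le0\Big),\qquad x\in\mathbb R .$$
This is the bootstrap probability of a nonpositive sum after a term $x$ has been appended. It is nonincreasing in $x$.

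**Theorem 3.1.** *Let the rows be independent urn rows of fixed lengths $n_r\ge1$, with lists $(a_{rk})_k$ and $(b_{rk})_k$. Let $N_r$ be the number of positive terms in row $r$, and put*
$$\gamma=\max_ra_{r,N_r+1},\qquad\beta=\max_rb_{r,n_r-N_r+1}.$$
*On an extension of the probability space there is a variable $U$, uniform on $(0,1)$, such that*
$$K(\gamma)\le U\le K(-\beta)\quad\text{almost surely}.$$
*In particular,*
$$\mathbb P\{K(-\beta)\le\alpha\}\le\alpha\le\mathbb P\{K(\gamma)\le\alpha\},\qquad\mathbb P\{K(\gamma)\ge1-\alpha\}\le\alpha.\tag{3.1}$$

Here $\gamma$ and $-\beta$ are the extreme values that one further term could take. Thus the test based on $K(-\beta)$ is valid, and changing the appended term is enough to remove all of its conservativeness. By conditioning, (3.1) also holds for arrays that satisfy the hypotheses conditionally on a $\sigma$-field.

**Theorem 3.2.** *Let $N_1,\dots,N_m$ be the counts of independent birth processes at times $\tau_1,\dots,\tau_m>0$, with mean holding times $w_{ri}$. Define $\widehat\tau_r$ by (2.1). For real numbers $c_1,\dots,c_m$, put*
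$$\beta=\max\{|c_r|\,w_{r,N_r+1}:c_r<0\},$$
*where $\max\emptyset=0$. Then*
$$\mathbb P\Big\{\mathbb P_W\Big(\sum_rc_r\widehat\tau_r-\beta W\le\sum_rc_r\tau_r\Big)\le\alpha\Big\}\le\alpha .$$
*Hence the $\alpha$-quantile of $\sum_rc_r\widehat\tau_r-\beta W$ is a lower confidence limit for $\sum_rc_r\tau_r$ with coverage at least $1-\alpha$.*

Changing the signs of the $c_r$ gives an upper limit. Nonlinear functionals are reached through convexity.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\mathcal C\subset[0,\infty)^m$ be convex and increasing, that is, $\mathcal C+[0,\infty)^m\subset\mathcal C$. If $\tau=(\tau_r)\notin\mathcal C$, then*
$$\mathbb P\{\mathbb P_W(\widehat\tau\notin\mathcal C)\le\alpha\}\le\alpha .$$

**Corollary 3.4.** *Let $X_r\sim\mathrm{Binomial}(n_r,p_r)$, $r\le m$, be independent, with $0<p_r<1$. Let $g(p)=\sum_rc_rh_r(p_r)$, where $c_r\ne0$ and each $h_r(u)$ is one of*
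$$u,\qquad\log u,\qquad-\log(1-u),\qquad\log\frac u{1-u}.$$
*Given the data, draw independently*
$$\widehat p_r\sim\begin{cases}\mathrm{Beta}(X_r,\,n_r-X_r+1),&c_r>0,\\ \mathrm{Beta}(X_r+1,\,n_r-X_r),&c_r<0.\end{cases}$$
*Then the $\alpha$-quantile of $g(\widehat p)$ exceeds $g(p)$ with probability at most $\alpha$.*

For $m=2$ and $c=\pm(1,-1)$, this covers both ends of the melded intervals of [7] for the difference, the ratio and the odds ratio. For larger $m$ it covers stratified prevalences, differences in differences and arbitrary logistic contrasts.

In the last result the successive periods are dependent, because each failure changes all later jump sizes.

**Theorem 3.5.** *Under progressive Type I censoring with $0<\bar F(t)<1$, for every $n$ and every withdrawal plan,*
$$\mathbb P\{Y\ge1,\ \mathbb P_W(B^L\le\bar F(t))\le\alpha\}\le\frac\alpha{\bar F(t)},$$
$$\mathbb P\{Y\ge1,\ \mathbb P_W(B^U\ge\bar F(t))\le\alpha\}\le\frac\alpha{\bar F(t)}.$$
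*Consequently the set*
$$\{u\in(0,1):\ \mathbb P_W(B^L\le u)>\alpha u,\ \ \mathbb P_W(B^U\ge u)>\alpha u\},$$
*replaced by $(0,1)$ when $Y=0$, contains $\bar F(t)$ with probability at least $1-2\alpha$.*

The condition $Y\ge1$ can be omitted from the first inequality, since $B^L=0$ when $Y=0$.

### 3.1. Examples

**Example 3.6** (Independent variables). Every centred law is a mixture of centred laws on at most two points; see the treatment of Skorohod embedding in Kallenberg, O. [9]. Given the mixing variables, and after zero terms are dropped, independent centred variables are therefore urn rows of length one with constant lists. If no term remains, then $K(x)=1$ for $x<0$ and $K(x)=0$ for $x>0$.

If the variables are at least $-b<0$, we obtain $\mathbb P\{K(-b)\le\alpha\}\le\alpha$. Applied to $X_j-\mathbb EX_j$, which is at least $X_j-1$, this gives Theorem 2.1. If the variables are at most $a>0$, we also obtain the reverse bound $\mathbb P\{K(a)\le\alpha\}\ge\alpha$.

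**Example 3.7** (Series systems). Suppose that component $r$ succeeds in $X_r$ of $n_r$ tests, all tests being independent. The system reliability is $\prod_rp_r$. Count failures as births, so that $\tau_r=-\log p_r$, and take $c_r=-1$ in Theorem 3.2. A lower limit with coverage at least $1-\alpha$ is then the $\alpha$-quantile of the independent product
$$\mathrm{Beta}\big(\min_rX_r,\,1\big)\prod_{r\le m}\mathrm{Beta}(X_r+1,\,n_r-X_r).$$
Only one failure is appended, however many components there are.

For $m=1$ this is the Clopper–Pearson limit. With no observed failure it equals $\alpha^{1/\min_rn_r}$. No valid nonrandomized limit can be larger on that outcome, as one sees by letting all components except a least tested one become perfect.

**Example 3.8** (Stratified proportional hazards). In each of $m$ independent strata, two groups of independent lifetimes have hazard ratio $\rho$, with an unspecified continuous baseline. Observe each stratum up to a fixed number of failures, smaller than both group sizes.

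At a failure with $Y'$ and $Y''$ at risk, record $1/(\rho Y')$ if it occurs in the first group and $-1/Y''$ otherwise. The first case has probability $\rho Y'/(\rho Y'+Y'')$, so each stratum is an urn row. Let $\Lambda'$ be the sum of $W_i/Y'$ over all failures in the first groups, and define $\Lambda''$ likewise. Let $y$ be the smallest final risk set among the second groups. By Theorem 3.1, the $\alpha$-quantile of $\Lambda'/(\Lambda''+W/y)$ is a lower limit for $\rho$ with coverage at least $1-\alpha$.

### 3.2. Comments

*The weights are forced.* Suppose that Theorem 3.2 held with i.i.d. nonnegative weights having a continuous distribution function $G$. Apply it to one Poisson count. For $c=1$, the bootstrap probability is at most $G(\tau)$ on $\{N\ge1\}$, so $1-e^{-\tau}\le G(\tau)$. For $c=-1$, it equals $1-G(\tau)$ on $\{N=0\}$, so $e^{-\tau}\le1-G(\tau)$. Hence $G$ is standard exponential.

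*Some restriction on the martingale is necessary.* For $n$ independent signs, of which $k$ are positive, $K(-1)$ is the binomial tail $\mathbb P\{\mathrm{Binomial}(n,1/2)\ge k\}$. By the law of the iterated logarithm and Hoeffding's inequality, it falls below $\alpha$ at some finite time almost surely. Set all later terms to zero. The result is a martingale difference sequence bounded by one, for which $\mathbb P\{K(-1)\le\alpha\}\to1$.

## 4. Concluding Remarks

For independent urn rows and independent birth processes, exponential weights and one appended term turn the bootstrap into a procedure with guaranteed coverage. The results concern one functional at a time. They do not give simultaneous bands over the function classes of [2].

We have not proved the coverage of the beta product limits under general independent censoring. The proof of Theorem 3.5 uses the fact that an extra failure lowers every later risk set by exactly one. This fails when the failed item would otherwise have been censored before $t$. We also do not know whether the factor $1/\bar F(t)$ can be removed.

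## 5. Proofs

An *exponential sum* is a finite sum $\sum_ix_iW_i$ with at least one nonzero coefficient. Its density is bounded and log-concave. It is positive on $\mathbb R$ if coefficients of both signs occur. Otherwise it is positive on one open half-line and vanishes on the other.

We write $\le_{\rm lr}$ for the likelihood ratio order. This order is preserved by adding an independent variable with a log-concave density; see Shaked, M. and Shanthikumar, J. G. [15, Section 1.C]. Changing one coefficient at a time, we obtain for exponential sums
$$x_i\le x_i'\ \text{ for all }i\quad\Longrightarrow\quad\sum_ix_iW_i\le_{\rm lr}\sum_ix_i'W_i.\tag{5.1}$$

Write $F_Z$ and $f_Z$ for the distribution function and density of $Z$. If $A$ is independent of $W$ and $A+xW$ has a density, conditioning on $A$ gives
$$x\,f_{A+xW}=F_A-F_{A+xW}\quad\text{almost everywhere}.\tag{5.2}$$

For variables $X,X'$ with bounded densities, put
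$$\theta(X,X')=\frac{\int_0^\infty f_X(s)f_{X'}(-s)\,ds}{\int_{-\infty}^\infty f_X(s)f_{X'}(-s)\,ds}.$$
For independent variables this is the conditional probability that $X>0$ given $X+X'=0$.

Multiplying two densities by the same nonnegative function and normalizing preserves their likelihood ratio order, and hence their stochastic order. So, wherever the denominator is positive,
$$\theta\text{ is nondecreasing in }X\text{ and nonincreasing in }X'\text{ for }\le_{\rm lr}.\tag{5.3}$$

We set $\theta=0$ if only $X$ is a negative constant, and $\theta=1$ if only $X'$ is a negative constant. If both are negative constants, or if the denominator vanishes, $\theta$ may be given any value in the following lemma.

**Lemma 5.1.** *Let $A,B,W,W'$ be independent and let $x_0,x_1,y_0,y_1\in\mathbb R$. Suppose that each of $A_a=A+x_aW$ and $B_b=B+y_bW'$, for $a,b\in\{0,1\}$, has a bounded density or is a negative constant. With $H(z)=\mathbb P(A+B+zW\le0)$,*
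$$\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\theta(A_a,B_b)\,[H(x_a)-H(y_b)]=[F_{A_0}(0)-F_{A_1}(0)]\,[F_{B_0}(0)-F_{B_1}(0)].$$

*Proof.* Let $X=A+xW$ and $X'=B+yW'$ be one of the four pairs. We claim that
$$\begin{aligned}\theta(X,X')[H(x)-H(y)]={}&F_X(0)F_{X'}(0)+\mathbb P(X>0,\,X+B\le0)\\&-\mathbb P(X'\le0,\,A+X'\le0).\end{aligned}\tag{5.4}$$

Suppose first that both variables have densities. By (5.2), for almost every $s$,
$$(y-x)f_X(s)f_{X'}(-s)=f_X(s)F_B(-s)-F_A(s)f_{X'}(-s)-\frac d{ds}\big[F_X(s)F_{X'}(-s)\big].$$
The integral over $\mathbb R$ is $H(x)-H(y)$. The integral over $(0,\infty)$ is the right side of (5.4). By the form of the left side, the second integral is $\theta(X,X')$ times the first, and both vanish if the denominator of $\theta$ does. This proves (5.4).

If $X$ is a negative constant, then $x=0$, $A=X$, and the right side of (5.4) is zero. If $X'$ is a negative constant, then $y=0$, $B=X'$, and the right side is $H(x)-H(y)$. So (5.4) holds in these cases too.

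The last two terms of (5.4) each depend on only one of $x$ and $y$. They cancel in the alternating sum. $\square$

A *chain* is a sequence of triples $(Z_i,\beta_i,\gamma_i)$, $0\le i\le N$, where $Z_i$ is an exponential sum and $\beta_i,\gamma_i>0$, together with exponential sums $C_0,\dots,C_{N+1}$ such that
$$C_i\overset d=Z_i-\beta_iW,\qquad C_{i+1}\overset d=Z_i+\gamma_iW .$$
We require that $C_0<0$ and $C_{N+1}>0$ almost surely, and that each of $C_1,\dots,C_N$ have coefficients of both signs. The *law of the chain* is the probability vector
$$\pi_i=\mathbb P(C_i\le0)-\mathbb P(C_{i+1}\le0).$$

Let a second chain, built from independent weights, be marked by primes. Consider a lattice path from $(-1,0)$ to $(N+1,N')$ with steps $(1,0)$ and $(0,1)$, whose first and last steps are horizontal. To each interior vertex $(i,j)$ attach $(Z_i+Z_j',\beta,\gamma)$, where

* $\beta$ is $\beta_i$ or $\beta_j'$ according as the incoming step is horizontal or vertical;
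* $\gamma$ is $\gamma_i$ or $\gamma_j'$ according as the outgoing step is horizontal or vertical.

These triples form a chain, which we call a *shuffle*. Its sum $C$ is $C_i+Z_j'$ on a horizontal step into $(i,j)$, and $Z_i+C_j'$ on a vertical step into $(i,j)$. The first of these sums is negative, the last is positive, and the others have coefficients of both signs. We regard the law of a shuffle as a measure on pairs $(i,j)$.

**Lemma 5.2.** *The product of the laws of two chains is a mixture of the laws of their shuffles.*

*Proof.* Put $\theta_{ij}=\theta(C_i,C_j')$. The denominator vanishes only at $(0,0)$ and $(N+1,N'+1)$, where we choose the values $1$ and $0$ respectively. The supports of the densities give
$$\theta_{i0}=1,\qquad\theta_{i,N'+1}=0,\qquad\theta_{0j}=0\ \ (j\ge1),\qquad\theta_{N+1,j}=1\ \ (j\le N').$$
By (5.1) and (5.3), $\theta_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$.

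Let $\omega$ be uniform on $(0,1)$. Let $j(i)$ be the unique $j$ with $\theta_{i,j+1}<\omega\le\theta_{ij}$. Then $j(0)=0$, $j(N+1)=N'$, and $j(i)$ is nondecreasing. Take the path that enters column $i$ at height $j(i)$. It steps horizontally into $(i,j)$ with probability $\theta_{ij}-\theta_{i,j+1}$, and vertically with probability $\theta_{i+1,j}-\theta_{ij}$.

Fix $(i,j)$, and use the notation of Lemma 5.1 with
$$A=Z_i,\quad B=Z_j',\quad(x_0,x_1)=(-\beta_i,\gamma_i),\quad(y_0,y_1)=(-\beta_j',\gamma_j').$$
A shuffle through $(i,j)$ gives it mass $H(-\beta)-H(\gamma)$. The expected mass is therefore
$$\begin{aligned}&(\theta_{ij}-\theta_{i,j+1})H(x_0)+(\theta_{i+1,j}-\theta_{ij})H(y_0)\\&\quad-(\theta_{i+1,j}-\theta_{i+1,j+1})H(x_1)-(\theta_{i+1,j+1}-\theta_{i,j+1})H(y_1).\end{aligned}$$
Collecting the coefficients of the four values of $\theta$ gives the left side of the identity in Lemma 5.1. Its right side is $\pi_i\pi_j'$. $\square$

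*Proof of Theorem 3.1.* Consider one urn row of length $n$, with $N$ positive terms. The triples
$$Z_k=\sum_{i\le k}a_iW_i-\sum_{i\le n-k}b_iW_i',\qquad\beta_k=b_{n-k+1},\qquad\gamma_k=a_{k+1},\qquad0\le k\le n,$$
form a chain.

We identify its law by H. Rubin's exponential embedding; see the appendix of Davis, B. [5]. Run two independent birth processes with mean holding times $(a_i)$ and $(b_i)$. By the lack of memory of the exponential law, the order of their births has the law of the signs of the row. At least $k$ of the first $n$ births belong to the first process exactly when its $k$th birth precedes the $(n-k+1)$th birth of the second. Hence
$$\mathbb P(N\ge k)=\mathbb P\Big(\sum_{i\le k}a_iW_i\le\sum_{i\le n-k+1}b_iW_i'\Big)=\mathbb P(C_k\le0).\tag{5.5}$$
So $N$ has the law of the chain.

Apply Lemma 5.2 successively, shuffling each chain obtained from the first $r$ rows with the chain of row $r+1$. We obtain a random chain whose elements are labelled by vectors $(k_1,\dots,k_m)$, and whose mean law is the law of $(N_1,\dots,N_m)$. The exponential sum attached to a label is the bootstrap sum for those counts. Its $\beta$ is one of the numbers $b_{r,n_r-k_r+1}$, and its $\gamma$ is one of the numbers $a_{r,k_r+1}$.

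Draw this chain and an independent uniform $U$. Select the element $i$ with
$$\mathbb P(C_{i+1}\le0)<U\le\mathbb P(C_i\le0).$$
Its label has the law of $(N_1,\dots,N_m)$. For that label, the left side is at least $K(\gamma)$ and the right side is at most $K(-\beta)$, with $\beta,\gamma$ the maxima in the theorem. These two quantities depend on the array only through the counts. We may therefore adjoin $U$ to the array using its conditional law given the label. $\square$

*Proof of Theorem 3.2.* Discard the indices with $c_r=0$; if none remains, the statement is trivial. For a large integer $M$, take independent urn rows of length $M$. In row $r$, the terms with the sign of $c_r$ have the list $(|c_r|\min(w_{ri},M))_i$. The terms of the other sign all have size $|c_r|\tau_r/M$.

Let $N_r^M$ count the terms of the first kind. By (5.5) and the law of large numbers, for each fixed $k$,
$$\mathbb P(N_r^M\ge k)\to\mathbb P\Big(\sum_{i\le k}w_{ri}W_i\le\tau_r\Big)=\mathbb P(N_r\ge k).$$

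Let $\mathbf k$ be a value of $(N_r)$ of positive probability at which the bootstrap probability in Theorem 3.2 is at most $\alpha$. Then $\beta<\infty$ at $\mathbf k$. At the counts $\mathbf k$, the bootstrap sum of the urn array, with its appended negative term, converges in law to $\sum_rc_r(\widehat\tau_r-\tau_r)-\beta W$.

Fix $\alpha'\in(\alpha,1)$. By the portmanteau theorem, the quantity $K(-\beta)$ of the urn array at $\mathbf k$ is at most $\alpha'$ for large $M$. By (3.1), any finite set of such values $\mathbf k$ has probability at most $\alpha'$ under the law of $(N_r^M)$ for large $M$, and hence under the law of $(N_r)$. Exhaust these values and let $\alpha'\downarrow\alpha$. $\square$

*Proof of Corollary 3.3.* We may assume that $\mathcal C$ is nonempty. By separation there is $c\ne0$ with $c\cdot x\ge c\cdot\tau$ for all $x\in\mathcal C$. Since $\mathcal C$ is increasing, all $c_r\ge0$. So $\beta=0$ in Theorem 3.2, and $c\cdot\tau>0$. The bootstrap law of $c\cdot\widehat\tau$ has no atom except possibly at zero. Hence
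$$\mathbb P_W(\widehat\tau\notin\mathcal C)\ge\mathbb P_W(c\cdot\widehat\tau<c\cdot\tau)=\mathbb P_W(c\cdot\widehat\tau\le c\cdot\tau),$$
and Theorem 3.2 applies. $\square$

*Proof of Corollary 3.4.* If $c_r>0$, count successes as births and put $\phi_r(x)=h_r(1-e^{-x})$. If $c_r<0$, count failures as births and put $\phi_r(x)=-h_r(e^{-x})$. Then $g(p)=\sum_r|c_r|\phi_r(\tau_r)$. By (2.2), $g(\widehat p)$ has the bootstrap law of $\sum_r|c_r|\phi_r(\widehat\tau_r)$.

Up to an additive constant, each $\phi_r(x)$ is one of
$$-e^{-x},\qquad\log(1-e^{-x}),\qquad x,\qquad\log(e^x-1).$$
These functions are increasing and concave on $[0,\infty)$, with values in $[-\infty,\infty)$. Apply Corollary 3.3 to $\mathcal C=\{x:\sum_r|c_r|\phi_r(x_r)>g(p)\}$. If the $\alpha$-quantile exceeds $g(p)$, then $\mathbb P_W(\widehat\tau\notin\mathcal C)<\alpha$. $\square$

*Proof of Theorem 3.5.* Put $\tau_j=\log\bar F(t_{j-1})-\log\bar F(t_j)$, so that $\sum_j\tau_j=-\log\bar F(t)$. With this sum fixed, the two events in the theorem are determined by the numbers of failures in the $m$ periods. Their probabilities are continuous in $(\tau_j)$. We may therefore assume that all $\tau_j>0$.

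*Step 1: notation.* For integers $0\le k\le\ell$, let $T(\ell,k)=\sum_{i=0}^{k-1}W_i/(\ell-i)$. This has the law of the $k$th order statistic of $\ell$ standard exponentials. Since $T(\ell,k)+W/(\ell+1)\overset d=T(\ell+1,k+1)$, formula (5.2) and the density of an order statistic give, for $s>0$,
$$\binom\ell k(1-e^{-s})^ke^{-s(\ell-k)}=e^s\big[F_{T(\ell,k)}(s)-F_{T(\ell+1,k+1)}(s)\big].\tag{5.6}$$

Fix $r\le m$, a vector $\mathbf d=(d_r,\dots,d_m)$ of nonnegative integers, and an integer $\ell$. Put $\ell_r=\ell$ and $\ell_{j+1}=\ell_j-d_j-R_j$. Call $\ell$ *admissible* for $\mathbf d$ if $\ell_m-d_m\ge1$. In that case define
$$P(\ell,\mathbf d)=\prod_{j\ge r}\binom{\ell_j}{d_j}(1-e^{-\tau_j})^{d_j}e^{-\tau_j(\ell_j-d_j)},\qquad Z(\ell,\mathbf d)=\sum_{j\ge r}\big(T(\ell_j,d_j)-\tau_j\big),$$
with independent summands. Thus $P(\ell,\mathbf d)$ is the probability of the failure counts $\mathbf d$ when $\ell$ items enter period $r$.

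An *arrow* is a pair $\mathsf e=(\mathbf d,j)$ with $r\le j\le m$. Put
$$Z^+(\ell,\mathsf e)=Z(\ell,\mathbf d)+\frac W{\ell_j+1},\qquad\psi(\ell,\mathsf e)=\mathbb P\{Z(\ell,\mathbf d)\le0\}-\mathbb P\{Z^+(\ell,\mathsf e)\le0\}.$$
Write $(\mathbf d,j)\prec(\mathbf d',j')$ if $\mathbf d\le\mathbf d'$ coordinatewise and $d_j<d_j'$. A set of arrows is *monotone* if any two distinct members are comparable for $\prec$.

Suppose that $\mathsf e\prec\mathsf e'=(\mathbf d',j')$ and that $\ell$ is admissible for $\mathbf d'$. Comparing coefficients period by period, (5.1) gives
$$Z^+(\ell,\mathsf e)\le_{\rm lr}Z(\ell,\mathbf d').\tag{5.7}$$

*Step 2: a representation.* We claim that for each $r$ there is a random monotone set $\mathcal A_r$, whose law does not depend on $\ell$, such that
$$P(\ell,\mathbf d)=e^{\tau_r+\dots+\tau_m}\sum_{j\ge r}\mathbb P\{(\mathbf d,j)\in\mathcal A_r\}\,\psi(\ell,(\mathbf d,j))\tag{5.8}$$
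for every $\mathbf d$ and every admissible $\ell$. For $r=m$, take all arrows and use (5.6).

Suppose that $\mathcal A_{r+1}$ has been constructed. Take $k\ge0$, an arrow $\mathsf e=(\mathbf d,j)$ for the periods after $r$, and $\ell$ admissible for $(k,\mathbf d)$. Put
$$A_0=T(\ell,k)-\tau_r,\qquad A_1=A_0+\frac W{\ell+1},$$
$$B_0=Z(\ell-k-R_r,\mathbf d),\qquad B_1=Z^+(\ell-k-R_r,\mathsf e).$$
Define
$$u_k(\mathsf e)=\theta(A_0,B_1),\qquad v_k(\mathsf e)=\theta(A_1,B_0).$$
Whenever both arguments have densities, the denominator is positive, because all $\tau_j>0$.

Increasing $\ell$ by one raises every exponential rate by one. This multiplies the density of each nonconstant $A_a$ or $B_b$ by a constant times $e^{-s}$. The two exponential factors cancel in $f_{A_a}(s)f_{B_b}(-s)$. So $u_k$ and $v_k$ do not depend on $\ell$. Computing $u_{k+1}$ with $\ell+1$ in place of $\ell$ shows that
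$$u_{k+1}(\mathsf e)=\theta(A_1,B_1).$$
By (5.1), (5.3), (5.7) and the conventions for constants,
$$u_k(\mathsf e)\le u_{k+1}(\mathsf e)\le v_k(\mathsf e),\qquad v_k(\mathsf e')\le u_{k+1}(\mathsf e)\quad\text{if }\mathsf e\prec\mathsf e'.\tag{5.9}$$

Let $\omega$ be uniform on $(0,1)$ and independent of $\mathcal A_{r+1}$. For each $\mathsf e=(\mathbf d,j)\in\mathcal A_{r+1}$ and each $k\ge0$, put in $\mathcal A_r$

* the arrow $((k,\mathbf d),j)$, called *old*, if $u_k(\mathsf e)<\omega\le u_{k+1}(\mathsf e)$;
* the arrow $((k,\mathbf d),r)$, called *new*, if $u_{k+1}(\mathsf e)<\omega\le v_k(\mathsf e)$.

We check that $\mathcal A_r$ is monotone. Each pair $(k,\mathsf e)$ yields at most one arrow. Take two arrows, coming from $(k,\mathsf e)$ and $(k',\mathsf e')$.

If $\mathsf e=\mathsf e'$ and $k<k'$, then $\omega>u_{k'}(\mathsf e)\ge u_{k+1}(\mathsf e)$. The first arrow is then new, and it precedes the second.

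If $\mathsf e\prec\mathsf e'$, then (5.9) gives $\omega\le v_{k'}(\mathsf e')\le u_{k'+1}(\mathsf e)$. This forces $k\le k'$ when the first arrow is old, and $k<k'$ when it is new. In both cases it precedes the second. So $\mathcal A_r$ is monotone.

Now apply Lemma 5.1 to $A_0,A_1,B_0,B_1$, with $x_0=y_0=0$. It gives
$$\begin{aligned}[F_{A_0}(0)-F_{A_1}(0)]\,\psi(\ell-k-R_r,\mathsf e)={}&[u_{k+1}(\mathsf e)-u_k(\mathsf e)]\,\psi\big(\ell,((k,\mathbf d),j)\big)\\&+[v_k(\mathsf e)-u_{k+1}(\mathsf e)]\,\psi\big(\ell,((k,\mathbf d),r)\big).\end{aligned}$$
Multiply by $e^{\tau_r+\dots+\tau_m}\,\mathbb P(\mathsf e\in\mathcal A_{r+1})$ and sum over $j>r$. By (5.6) and the induction hypothesis, the left side becomes $P(\ell,(k,\mathbf d))$. A monotone set contains at most one arrow with a given $\mathbf d$, so the right side becomes the right side of (5.8). This proves the claim.

*Step 3: conclusion.* Take $r=1$ and $\ell=n$. The event $\{Y\ge1\}$ consists of the count vectors $\mathbf d$ for which $n$ is admissible. To each arrow $\mathsf e=(\mathbf d,j)$ with such a vector, attach the interval
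$$J(\mathsf e)=\big(\mathbb P\{Z^+(n,\mathsf e)\le0\},\ \mathbb P\{Z(n,\mathbf d)\le0\}\big].$$
Its length is $\psi(n,\mathsf e)$. By (5.7), the intervals attached to members of $\mathcal A_1$ are pairwise disjoint.

At the counts $\mathbf d$, the right endpoint of $J(\mathsf e)$ equals $\mathbb P_W(B^U\ge\bar F(t))$. If this is at most $\alpha$, then $J(\mathsf e)\subset[0,\alpha]$.

Since $\ell_j+1\ge Y$, the left endpoint is at least $1-\mathbb P_W(B^L\le\bar F(t))$. If $\mathbb P_W(B^L\le\bar F(t))\le\alpha$, then $J(\mathsf e)\subset[1-\alpha,1]$.

For each of the two events in the theorem, the corresponding members of $\mathcal A_1$ therefore have intervals of total length at most $\alpha$. Summing (5.8) over the event bounds its probability by
$$e^{\tau_1+\dots+\tau_m}\alpha=\alpha/\bar F(t).$$
Replacing $\alpha$ by $\alpha\bar F(t)$ and adding the two bounds gives the coverage statement. $\square$
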